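# Sharp Generalization Bounds for Minimum Volume Sets from Markovian Data at Every Mass Level

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately the stationary probabilities of a VC class, and its minimum volume sets, can be learned from one trajectory of a Markov chain. We prove a maximal concentration inequality that holds for every distribution of the regeneration cycles and whose error decreases with the mass of the set. A lower bound, valid for each cycle-length distribution and every estimator, matches it at fixed confidence whenever the error is smaller than the mass. Under a moment condition of order $p>1$, the inequality holds at all masses simultaneously, with no logarithmic factor in the sample size or the mass. We derive minimax rates for minimum volume sets, and faster rates under a margin condition. General positive Harris chains are covered.

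## Preliminaries

Scott and Nowak [23] obtained generalization bounds for minimum volume sets (MV-sets) from independent data, and Di and Kolaczyk [11] treated mixing data. Bertail, Ciołek and Clémençon [4] considered Markov chains whose regeneration times have a moment of order $p\ge2$; see also [8]. Their main theorem bounds the uniform deviation of the empirical measure, with probability $1-\delta$, by a quantity of order $n^{-(p-2)/(4p)}\delta^{-1/(2p)}$.

Better rates in $n$ are known. Levental [17] proved uniform central limit theorems for Harris chains. Bertail and Portier [5] bounded the expected deviation over VC classes by the block variance, up to logarithmic and truncation terms. Deviation inequalities under exponential moments appear in [1], [5] and [16]. For absolutely regular sequences, [12] and [10] give localized bounds in expectation under bracketing conditions. To our knowledge, none of these works identifies how the error over a VC class depends on the mass $q$ of the sets. This matters in anomaly detection, where $q$ is the false alarm probability. For independent data, the answer is given by relative deviation inequalities [18], [14], [22].

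We give the answer for every cycle-length distribution. Let $V$ be the VC dimension, $Q$ the upper quantile function of the size-biased cycle length, and $L$ a truncation level defined below. At fixed confidence, the worst-case error over sets of mass at most $q\le 1/2$ has order

$$\left(\frac Vn\int_0^1\min\{Q(s),L\}\,\min\{1,q/s\}\,ds\right)^{1/2}$$

in the range where this error is below $q$. The same expression is the minimax rate for MV-sets of level $q$ or $1-q$. Some special cases follow; the first contains the known i.i.d. rate.

| Cycle length | Order of the error |
|---|---|
| bounded | $\sqrt{Vq\log(1/q)/n}$ |
| geometric | $\sqrt{Vq\log^2(1/q)/n}$ |
| moment of order $p>2$, worst case | $\sqrt{Vq^{(p-2)/(p-1)}/n}$ |
| moment of order $1<p\le2$, worst case | $(V/n)^{1-1/p}$ |

## Background on Markov chain theory

Let $X=(X_n)_{n\ge0}$ be a positive Harris recurrent chain on a Borel subset $E$ of a Euclidean space, with kernel $\Pi$, initial law $\nu$ and stationary law $\mu$ (see [19]). Aperiodicity is not required. The letters $C,c$ denote positive absolute constants that may change from line to line, and $C_p,c_p$ depend only on $p$.

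**Definition 1.** *A set $A$ with $\mu(A)>0$ is an atom if $\Pi(x,\cdot)$ is the same for all $x\in A$. A chain with an atom is called regenerative.*

Let $0\le\tau_0<\tau_1<\cdots$ be the times of the visits to $A$. The blocks $(X_{\tau_{i-1}+1},\dots,X_{\tau_i})$, $i\ge1$, are i.i.d. Write $\ell_i=\tau_i-\tau_{i-1}$ for their lengths and $S_i(\Omega)$ for the number of points of the $i$-th block that lie in $\Omega$. Then

$$\bar\ell:=\mathbb E\ell_1<\infty,\qquad \mathbb ES_1(\Omega)=\bar\ell\,\mu(\Omega).\tag{1}$$

**The splitting technique.** Even without an atom, there are a set $S$ with $\mu(S)>0$, an integer $m\geq 1$, a number $\beta\in(0,1)$ and a probability $\Phi$ such that

$$\Pi^m(x,\cdot)\ge\beta\,\Phi(\cdot)\qquad\text{for all }x\in S.\tag{2}$$

When $X_k\in S$, one makes an *attempt*. With probability $\beta$ it succeeds and $X_{k+m}$ is drawn from $\Phi$; otherwise $X_{k+m}$ is drawn from the residual kernel. The intermediate states are filled in from their conditional law, and the next attempt takes place at the first visit to $S$ from time $k+m$ on. A new block starts at each successful draw from $\Phi$.

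These blocks are identically distributed and one-dependent, and they satisfy (1); see [20] and [3, Section VII.3]. Our upper bounds use no other property of the blocks, so they apply to both constructions.

**Definition 2.** *The cycle profile and its inverse are*

$$b(x)=\frac{\mathbb E[\ell_1\mathbb I\{\ell_1>x\}]}{\bar\ell},\qquad Q(s)=\inf\{x\ge0:\ b(x)\le s\}.$$

Thus $b(x)$ is the long-run fraction of time spent in blocks longer than $x$. We have $Q(s)>x$ if and only if $b(x)>s$.

## Minimum Volume Set Estimation

Let $\lambda$ be Lebesgue measure and $\alpha\in(0,1)$. An MV-set $\Omega^*_\alpha$, in the sense of [13], minimizes $\lambda(\Omega)$ under the constraint $\mu(\Omega)\ge\alpha$. As in [23], we measure the quality of a set by

$$\mathcal R(\Omega)=(\lambda(\Omega)-\lambda(\Omega_\alpha^*))_++(\alpha-\mu(\Omega))_+ .$$

Suppose that $\mu$ has a density $f$ and that $\{f\ge f_\alpha\}$ has mass $\alpha$ for some $f_\alpha>0$. This set can be taken as $\Omega^*_\alpha$, because every $\Omega$ satisfies

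$$\alpha-\mu(\Omega)+f_\alpha\big(\lambda(\Omega)-\lambda(\Omega^*_\alpha)\big)=\int_{\Omega\triangle\Omega_\alpha^*}|f-f_\alpha|\,d\lambda .\tag{3}$$

**Empirical MV-sets.** Let $\widehat\mu_n=n^{-1}\sum_{i=1}^n\delta_{X_i}$. Given a class $\mathcal G$ and a tolerance $\psi_n\ge0$, the MV-ERM rule of [23] returns a solution $\widehat\Omega_n$ of

$$\min_{\Omega\in\mathcal G}\lambda(\Omega)\quad\text{subject to}\quad\widehat\mu_n(\Omega)\ge\alpha-\psi_n.\tag{4}$$

We write $\bar\alpha=\min(\alpha,1-\alpha)$ and $\bar\mu(\Omega)=\min(\mu(\Omega),1-\mu(\Omega))$.

## Main Results

We first prove the deviation inequality and specialize it to polynomial moments. We then apply it to (4) and establish the lower bounds.

**Assumption 1.** *The class $\mathcal G$ is countable and has VC dimension at most $V$, for an integer $V\ge1$.*

Countability only serves to ensure measurability. The covering condition of [4], $\mathcal N_1(\zeta)\le c_0\zeta^{-p}$, implies the bound on the dimension. Indeed, if $k$ points are shattered, Hoeffding's inequality shows that $\mathcal N_1(1/8)\ge e^{k/8}$, so $k\le8\log(c_08^p)$.

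Fix $n\ge1$ and $\delta\in(0,1)$, and put $d=V+\log(1/\delta)$. Call $L>0$ *admissible* if

$$b(L)\le\varepsilon:=dL/n .$$

The smallest admissible $L$ is called *critical*. For $q>0$ define

$$v(q)=\int_0^L\min\{b(x),q\}\,dx,\qquad h(q)=\int_0^\infty\log_+\frac{b(x)}q\,dx,$$

$$\Psi(q)=\sqrt{\frac{d\,v(q)+Vq\,h(q)}n}+\varepsilon+\frac{Vh(q)}n .\tag{5}$$

For $q\le1$, Fubini's theorem gives $v(q)=\int_0^q\min(Q,L)$ and $h(q)=\int_q^1Q(s)\,ds/s$. Since $v(q+s)\le v(q)+Ls$ and $h$ is nonincreasing,

$$\Psi(q+s)\le\Psi(q)+\sqrt{s\Psi(q)}\qquad(s\ge0).\tag{6}$$

If $L$ is critical, then $b\ge\varepsilon$ on $[0,L)$, and therefore

$$v(q)\ge L\min(q,\varepsilon).\tag{7}$$

For critical $L$ and $\Psi(q)\le q$, it follows that the first term of (5) dominates the other two. At fixed $\delta$, this is the expression announced in the Preliminaries.

The first lemma collects known tools in the form we need.

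**Lemma 1.** *Let $\eta_1,\dots,\eta_N$ be identically distributed, one-dependent random counting measures with $\eta_1(E)\le a$ and $\mathbb E\eta_1(E)^2\le B$. Let $\mathcal H$ satisfy Assumption 1, with $\mathbb E\eta_1(\Omega)^2\le\sigma^2$ on $\mathcal H$ and $0<\sigma^2\le B$. For $t\ge0$ put $H=V\log(eB/\sigma^2)+t$. With probability at least $1-Ce^{-t}$,*

$$\max_{k\le N}\sup_{\Omega\in\mathcal H}\Big|\sum_{i\le k}(\eta_i-\mathbb E\eta_i)(\Omega)\Big|\le C\big(\sigma\sqrt{NH}+aH\big).$$

*Proof.* By separating odd and even indices, we may assume independence. We may also assume $\sigma\le a$, since otherwise $\sigma^2$ and $B$ can both be replaced by $a^2$. Let $W_k$ be the supremum for the $k$-th partial sum. Montgomery-Smith's inequality [9, Theorem 1.1.5] states that $\mathbb P(\max_kW_k>x)\le9\,\mathbb P(W_N>x/30)$. It therefore suffices to bound $W_N$.

The functions $\eta\mapsto\eta(\Omega)$ have envelope $F(\eta)=\max(\eta(E),\sigma)\le a$, and $\sigma^2\le\mathbb EF^2\le2B$. We cover them as in [17] and [5]. If $P$ is a finitely supported law on measures and $\bar P=\int\eta(E)\,\eta\,dP$, then

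$$\int(\eta(\Omega)-\eta(\Omega'))^2\,dP\le\bar P(\Omega\triangle\Omega'),\qquad\bar P(E)\le\|F\|^2_{L_2(P)}.$$

By [15], the $L_1$ covering number of $\mathcal H$ at radius $\zeta$ is at most $e(V+1)(2e/\zeta)^V$ under any probability. Hence $(C/\zeta)^{2V}$ balls of $L_2(P)$-radius $\zeta\|F\|_{L_2(P)}$ cover our functions. Under this covering condition, [7, Corollary 5.1] (see also [14]) gives

$$\mathbb EW_N\le C\big(\sigma\sqrt{NV\Lambda}+aV\Lambda\big),\qquad\Lambda=\log\big(C(\mathbb EF^2)^{1/2}/\sigma\big).$$

Finally, Talagrand's inequality in the form of [6] gives $W_N\le2\mathbb EW_N+C(\sigma\sqrt{Nt}+at)$ with probability at least $1-e^{-t}$. □

The next inequality is the main step. Blocks of different lengths share the mass of a set. We localize each range of lengths by its own share, and then sum over the ranges by Cauchy–Schwarz. Put

$$N=\lfloor4n/\bar\ell\rfloor,\qquad\mu_L=\frac{\mathbb E[S_1\mathbb I\{\ell_1\le L\}]}{\bar\ell},\qquad Z_k=\sum_{i\le k}S_i\mathbb I\{\ell_i\le L\}-k\bar\ell\mu_L .$$

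**Lemma 2.** *Suppose that Assumption 1 holds, $L$ is admissible and $q\ge\varepsilon$. With probability at least $1-\delta/3$,*

$$\max_{k\le N}\ \sup_{\Omega\in\mathcal G:\ \mu(\Omega)\le q}|Z_k(\Omega)|\le Cn\Psi(q).$$

*Proof.* Let $a=Q(q)$. Then $a\le L$, $b(a)\le q$, and $b>q$ on $[0,a)$. In particular, $qa\le v(q)$. Take $t=\log(C/\delta)$ with $C$ large, so that $V+t\le Cd$.

**Lengths in $(a,L]$.** We have

$$\mathbb E[\ell_1^2\,\mathbb I\{a<\ell_1\le L\}]\le\bar\ell\int_0^Lb(\max(x,a))\,dx\le\bar\ell\,v(q).$$

Apply Lemma 1 with $\sigma^2=B=\bar\ell v(q)$. Outside an event of probability $Ce^{-t}$, these blocks contribute at most $C(\sqrt{nd\,v(q)}+dL)$ to $|Z_k(\Omega)|$. If $a=0$, the proof is complete.

**Lengths at most $a$.** For $j\ge0$ let $a_j=2^{-j}a$, $b_j=b(a_{j+1})>q$, and

$$\mu_j=\mathbb E[S_1\mathbb I\{a_{j+1}<\ell_1\le a_j\}]/\bar\ell .$$

Then $\mu_j(E)\le b_j$ and $\sum_j\mu_j\le\mu$. For $0\le l\le j$, apply Lemma 1 to the measures $S_i\mathbb I\{a_{j+1}<\ell_i\le a_j\}$ and the class $\{\Omega\in\mathcal G:\mu_j(\Omega)\le2^{-l}q\}$. Use $B=\bar\ell a_jb_j$, $\sigma^2=\bar\ell a_j2^{-l}q$, and $t+j$ in place of $t$. The exceptional probabilities sum to at most $Ce^{-t}$.

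Let $\mu(\Omega)\le q$. For each $j$, take the largest $l\le j$ whose class contains $\Omega$. Then $2^{-l}q\le q_j:=2\mu_j(\Omega)+2^{-j}q$. So the $j$-th range contributes at most

$$C\big(\sqrt{nq_j\,a_jH_j}+a_jH_j\big),\qquad H_j=V\log(b_j/q)+(1+j)d .$$

**Summation.** We have $\sum_jq_j\le4q$. Since $b\ge b_j$ on $[a_j/4,a_j/2]$,

$$\sum_ja_jH_j\le4Vh(q)+4da .$$

By Cauchy–Schwarz, the total contribution is at most $C\sqrt{nq(Vh(q)+da)}+C(Vh(q)+da)$. This is at most $Cn\Psi(q)$, because $qa\le v(q)$ and $da\le n\varepsilon$. □

The initial segment and the blocks longer than $L$ enter through the single variable

$$R_n=\frac1n\Big(\tau_0+\sum_{i\le N}\ell_i\,\mathbb I\{\ell_i>L\}\Big),\qquad\mathbb E[R_n-\tau_0/n]\le4\varepsilon .\tag{8}$$

The main theorem requires no moment condition beyond positive recurrence.

**Theorem 1.** *Suppose that Assumption 1 holds, and let $L$ be admissible and $q>0$. With probability at least $1-\delta$, every $\Omega\in\mathcal G$ with $\bar\mu(\Omega)\le q$ satisfies*

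$$-C\Psi(q)-R_n\,\mu(\Omega)\ \le\ \widehat\mu_n(\Omega)-\mu(\Omega)\ \le\ C\Psi(q)+R_n\,(1-\mu(\Omega)).\tag{9}$$

*Proof.* Since $\Psi\ge\varepsilon$, we may assume that $\varepsilon$ is below a small absolute constant. We may also assume $\varepsilon\le q\le1$. Indeed, $\Psi$ is constant on $[1,\infty)$, and (6) gives $\Psi(\varepsilon)\le2\Psi(q)$ for $q<\varepsilon$.

Apply Lemma 2 to $\mathcal G$, to the class of complements, and, with $q=1$, to $\{E\}$. Inequality (9) is unchanged when $\Omega$ is replaced by its complement, so we only need to treat sets with $\mu(\Omega)\le q$.

From $\bar\ell(1-b(L))\le L$ we get $\bar\ell\le2L\le n$, and thus $N\bar\ell\ge3n$. Also $\Psi(1)\le2\sqrt\varepsilon$. Hence

$$\sum_{i\le N}\ell_i\ge N\bar\ell\,(1-\varepsilon)-|Z_N(E)|>n .$$

So the number $k$ of blocks completed by time $n$ is less than $N$. Let $\xi=\sum_{i\le k}S_i\mathbb I\{\ell_i\le L\}$ and $R'=1-\xi(E)/n$. The observations not counted by $\xi$ lie in the initial segment, in a block longer than $L$, or in the last incomplete block. Therefore

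$$0\le\widehat\mu_n(\Omega)-\xi(\Omega)/n\le R'\le R_n+\varepsilon.\tag{10}$$

Next,

$$\xi(\Omega)-\xi(E)\mu(\Omega)=Z_k(\Omega)-\mu(\Omega)Z_k(E)+k\bar\ell\,[\mu_L(\Omega)-\mu_L(E)\mu(\Omega)].$$

The measure $\mu-\mu_L$ is positive with mass at most $\varepsilon$, so the bracket is at most $\varepsilon$ in absolute value. Concavity of $v$ gives $q\Psi(1)\le\Psi(q)$. It follows that $|\xi(\Omega)/n-(1-R')\mu(\Omega)|\le C\Psi(q)$. Together with (10), this proves (9). □

We now turn to the setting of [4]. The following condition is weaker than the one used there, and its exponent is unrelated to the complexity of $\mathcal G$.

**Assumption 2.** *For some $p>1$ and $T\ge1$, we have $\mathbb E\ell_1^p\le\bar\ell\,T^{p-1}$ and $\mathbb E_\nu\tau_0^{p-1}\le T^{p-1}$.*

Put

$$u=\frac{T(V+\log(1/\delta))}n,\qquad\theta=\frac{(p-2)_+}{p-1},$$

$$\Gamma(q)=\sqrt{u\,q^\theta}+u^{1-1/p},\qquad\rho_n=\Big(\frac Tn\Big)^{1-1/p}\delta^{-1/p}.$$

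**Theorem 2.** *Under Assumptions 1 and 2, with probability at least $1-\delta$, all $\Omega\in\mathcal G$ satisfy*

$$-C_p\big[\Gamma(\bar\mu(\Omega))+\rho_n\mu(\Omega)\big]\le\widehat\mu_n(\Omega)-\mu(\Omega)\le C_p\big[\Gamma(\bar\mu(\Omega))+\rho_n(1-\mu(\Omega))\big].$$

**Remark 1.** For $p\ge2$ and fixed $V,T$, the largest of these errors is of order $\sqrt{\log(e/\delta)/n}+n^{-1+1/p}\delta^{-1/p}$. This is at most a constant times the square of the bound in [4]. For $p>2$, rare sets have a smaller error. The term that is polynomial in $1/\delta$ can lower the estimate of their mass only by a relative amount.

*Proof of Theorem 2.* We may assume $u\le1$ and $\rho_n\le1$, since the claim is otherwise trivial. A failure probability of $C_p\delta$ suffices, after rescaling $\delta$. Write $r=p-1$. Then $\int_0^1Q^r\le T^r$, so $b(x)\le(T/x)^r$ and $Q(s)\le Ts^{-1/r}$. In particular, $L=Tu^{-1/p}$ is admissible, with $\varepsilon=u^{1-1/p}=(T/L)^r$.

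**The remainder.** We claim that, outside an event of probability $C_p\delta$,

$$R_n\le C_p\big[(T/L)^r+\rho_n\big]\quad\text{for all truncation levels }L>0\text{ at once}.\tag{11}$$

Fix a parity, and let $n_j$ count the indices $i\le N$ of that parity with $2^j\le\ell_i<2^{j+1}$. This count is binomial, with mean at most

$$m_j=4nT^r2^{-jp}=4\delta\,(n\rho_n/2^j)^p .$$

Outside an event of probability $8\delta$, all $n_j$ with $2^j>n\rho_n$ vanish. Since $\mathbb Ee^{n_j}\le e^{2m_j}$, Markov's inequality for $e^{n_j}-1$ gives

$$\mathbb P(n_j\ge2m_j+x)\le2m_j/(e^x-1).$$

For $2^j\le n\rho_n$ take $x=x_j=(n\rho_n/2^j)^{1/2}$. These probabilities sum to at most $C_p\delta$. Moreover,

$$\sum_{2^j\le n\rho_n}2^jx_j\le Cn\rho_n,\qquad\sum_{2^{j+1}>L}2^jm_j\le C_p\,n(T/L)^r .$$

Finally, $\tau_0/n\le T\delta^{-1/r}/n=\rho_n^{p/r}\le\rho_n$ with probability at least $1-\delta$. This proves (11).

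**The case $p\le2$.** Here $v(1)=\int_0^1\min(Q,L)\le T^rL^{1-r}$, so $\Psi(1)\le2\varepsilon$. Apply Theorem 1 with $q=1$, and use (11).

**The case $p>2$.** Let $q_k=2^{-k}$ for $0\le k\le k_*$, where $k_*$ is the last index with $q_k\ge\varepsilon$. We choose the weights of a union bound according to the profile. Put

$$c_k=\frac1{Tq_k^\theta}\int_0^{q_k}Q .$$

Hölder's inequality gives $c_k\le1$. Monotonicity of $Q$ and Hardy's inequality give

$$\sum_kc_k^r\le\frac2{T^r}\int_0^1\Big(\frac1q\int_0^qQ\Big)^rdq\le C_p .$$

So the numbers $\delta_k=\delta\max(c_k^r,2^{k-k_*})$ sum to at most $C_p\delta$. With $d_k=V+\log(1/\delta_k)$, we have

$$d_kc_k\le C_pd,\qquad d_k\le d\,(1+k_*-k).$$

Apply Theorem 1 with $q_k$, $\delta_k$ and $L_k=T(Td_k/n)^{-1/p}$. Since $h(q)\le rTq^{-1/r}$, the terms of (5) satisfy

$$\frac{d_kv(q_k)+Vq_kh(q_k)}n\le C_pu\,q_k^\theta,\qquad\frac{Vh(q_k)}n\le r\varepsilon,\qquad\frac{d_kL_k}n\le(1+k_*-k)\,\varepsilon .$$

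Also $\sqrt{uq_k^\theta}\ge2^{\theta(k_*-k)/2}\varepsilon$, because $u\varepsilon^\theta=\varepsilon^2$. Hence both the value of (5) and the term $(T/L_k)^r=d_kL_k/n$ in (11) are at most $C_p\sqrt{uq_k^\theta}$.

Given $\Omega$, take the largest $k\le k_*$ with $\bar\mu(\Omega)\le q_k$. Then $q_k\le2\max(\bar\mu(\Omega),\varepsilon)$, and the result follows. □

We next apply these inequalities to MV-ERM.

**Theorem 3.** *Suppose that Assumption 1 holds. Let $L$ be admissible, let $q\ge\bar\alpha$, and let $\rho\le1/4$ satisfy $\mathbb P(R_n>\rho)\le\delta/2$. With probability at least $1-\delta$, any solution of (4) satisfies*

$$\mu(\widehat\Omega_n)\ge\alpha-2\big[\psi_n+C\Psi(q)+(1-\alpha)\rho\big]$$

*and, provided that $\psi_n\ge C\Psi(q)+\alpha\rho$,*

$$\lambda(\widehat\Omega_n)\le\inf\{\lambda(\Omega):\ \Omega\in\mathcal G,\ \mu(\Omega)\ge\alpha\}.$$

*Proof.* Put $\psi=\Psi(q)$. For $k\ge0$, apply Theorem 1 with the same $L$, the mass $q+2^k\psi$, and the failure probability $2^{-k-2}\delta$. The change of confidence multiplies (5) by at most $k+3$. By (6), the resulting bound is at most $C(k+3)2^{k/2}\psi$.

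Given $\Omega$, let $s=|\mu(\Omega)-\alpha|$ and take the least $k\geq 0$ with $s\le2^k\psi$. Then $\bar\mu(\Omega)\le q+2^k\psi$ and $2^k\psi\le\psi+2s$. Since $(k+3)2^{k/2}=o(2^k)$, we obtain

$$-C\psi-s/4-\rho\mu(\Omega)\le\widehat\mu_n(\Omega)-\mu(\Omega)\le C\psi+s/4+\rho(1-\mu(\Omega)).$$

If $\mu(\Omega)=\alpha-s$ and $\Omega$ is feasible in (4), the right inequality gives $s/2\le\psi_n+C\psi+(1-\alpha)\rho$. If $\mu(\Omega)=\alpha+s$, the left one gives $\widehat\mu_n(\Omega)\ge\alpha-C\psi-\alpha\rho$, so $\Omega$ is feasible. □

**Remark 2.** If $\tau_0=0$, then (8) allows $\rho=8\varepsilon/\delta$ as soon as $\varepsilon\le\delta/32$. When $\Omega_\alpha^*\in\mathcal G$, MV-ERM then achieves $\mathcal R(\widehat\Omega_n)\le C\Psi(\bar\alpha)/\delta$ with probability $1-\delta$, for every cycle-length distribution.

Under Assumption 2, take $L=Tu^{-1/p}$, with $q=\max(\bar\alpha,\varepsilon)$ if $p>2$ and $q=1$ otherwise. The proof of Theorem 2 shows that $\Psi(q)\le C_p\Gamma(\bar\alpha)$ and allows $\rho=C_p(\varepsilon+\rho_n)$. Thus the tolerance $\psi_n=C_p(\Gamma(\bar\alpha)+\rho_n)$ gives the volume guarantee together with $\mu(\widehat\Omega_n)\ge\alpha-4\psi_n$.

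Under a margin condition of the type introduced by Polonik [21], localization also helps at moderate levels. The complexity of $\mathcal G$ then disappears from the $n^{-1/2}$ term.

**Theorem 4.** *Let Assumptions 1 and 2 hold with $p>2$. Suppose that $\Omega^*_\alpha=\{f\ge f_\alpha\}$ has mass $\alpha$ and belongs to $\mathcal G$, and that for some $K,\gamma>0$,*

$$\mu\{|f-f_\alpha|\le xf_\alpha\}\le Kx^\gamma\qquad(0<x\le1).\tag{12}$$

*Take $\psi_n=C_p(\sqrt{T\log(e/\delta)/n}+\rho_n)$ with $C_p$ large enough. With probability at least $1-\delta$, any solution of (4) satisfies $\lambda(\widehat\Omega_n)\le\lambda(\Omega^*_\alpha)$ and*

$$\mu(\widehat\Omega_n)\ge\alpha-C_{p,\gamma,K}\,(\psi_n+u^\kappa),\qquad\kappa=\frac{(1+\gamma)(p-1)}{2(p-1)+\gamma p}>\frac12 .$$

*Proof.* Assume $u\le1$ for the mass bound, which is otherwise trivial. Apply Theorem 2 with $\delta/3$ to three classes: $\{\Omega_\alpha^*\}$ with $V=1$, and the classes $\{\Omega\setminus\Omega_\alpha^*\}$ and $\{\Omega^*_\alpha\setminus\Omega\}$, $\Omega\in\mathcal G$, which have VC dimension at most $V$.

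The first application gives $|\widehat\mu_n(\Omega^*_\alpha)-\alpha|\le\psi_n$. So $\Omega^*_\alpha$ is feasible, which proves the volume bound, and $\widehat\mu_n(\widehat\Omega_n)\ge\widehat\mu_n(\Omega^*_\alpha)-2\psi_n$.

Suppose $\Delta=\alpha-\mu(\widehat\Omega_n)>0$. Where $|f-f_\alpha|>xf_\alpha$, we have $f\le2|f-f_\alpha|/x$. By (3) and (12) with $x=\Delta^{1/(1+\gamma)}$,

$$\mu(\widehat\Omega_n\triangle\Omega^*_\alpha)\le Kx^\gamma+2\Delta/x=(K+2)\Delta^{\gamma/(1+\gamma)}.$$

The other two applications now give

$$\Delta\le C_{p,\gamma,K}\Big(\psi_n+\sqrt{u\,\Delta^{\theta\gamma/(1+\gamma)}}+u^{1-1/p}\Big).$$

Since $1/\kappa=2-\theta\gamma/(1+\gamma)$ and $\kappa\le1-1/p$, solving for $\Delta$ proves the claim. □

We now show that $\Psi$ cannot be improved for any cycle-length distribution, whatever the estimator.

**Theorem 5.** *Fix a distribution on the positive integers with finite mean, integers $n,V\ge1$, a level $\alpha\in(0,1)$ and $\delta\le1/16$. Let $L$ be critical and suppose that $\varepsilon\le1/2$. There is a finite family of regenerative chains in $\mathbb R^3$, started in their common atom, with this cycle-length distribution and with stationary densities at most $2$, such that:*

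*(i) their MV-sets of level $\alpha$ form a class $\mathcal G$ of VC dimension at most $V$;*

*(ii) for every set estimator $\widetilde\Omega$ based on $X_1,\dots,X_n$, some chain of the family satisfies*

$$\mathbb P\big(\mathcal R(\widetilde\Omega)\ge c\min\{\bar\alpha,\Psi(\bar\alpha)\}\big)\ge\delta ;$$

*(iii) all sets of $\mathcal G$ have mass at most $\alpha$ under each chain, and for every estimator $\widetilde\mu$ the bound in (ii) also holds for $\sup_{\Omega\in\mathcal G}|\widetilde\mu(\Omega)-\mu(\Omega)|$.*

*Proof.* We build two families, one for $v$ and one for $h$, and keep the one that gives the larger bound. Within each family all MV-sets have the same volume. By (3), they then have mass at most $\alpha$, and a maximizer of $\widetilde\mu$ over $\mathcal G$ has risk at most $2\sup_{\mathcal G}|\widetilde\mu-\mu|$. So (iii) follows from (ii).

**Chains with prescribed cycle lengths.** Let $E=(0,1)\times[0,2)\times[0,1)$, and let $f(s,\cdot)$ be a probability density on $[0,2)$ for each $s$. From $(s,z,y)$, the chain moves to $(s,z,y+1/Q(s))$ if this point lies in $E$. The remaining states form the atom. From the atom, draw $s$ with density $\bar\ell/Q(s)$, then the *mark* $z$ with density $f(s,\cdot)$, and $y$ uniformly on $[0,1/Q(s))$.

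A block has length $Q(s)$, which has the prescribed distribution. By (1), the stationary density is $f(s,z)$.

Let $N_n$ be the number of blocks begun by time $n$. Wald's identity gives $\mathbb EN_n\cdot\mathbb E\min(\ell_1,n)\le2n$. Since $L\le n$, we have $b(n)\le1/2$, and so $\mathbb E\min(\ell_1,n)\ge\bar\ell/2$. Consequently, for every $\phi\ge0$,

$$\mathbb EN_n\le\frac{4n}{\bar\ell},\qquad\mathbb E\sum_{k\le N_n}\phi(s_k)\le4n\int_0^1\frac{\phi}{Q}.\tag{13}$$

**A hypercube.** This step uses Assouad's method [24, Chapter 2]. Let $0<w\le\bar\alpha$, let $g:(0,w)\to(0,1/2]$, and let $1\le V'\le V$. Cut $[0,1)$ into $2V'$ equal intervals $I_i^\pm$. For $\sigma\in\{-1,1\}^{V'}$ and $s<w$, let $f_\sigma(s,\cdot)$ equal $1\pm\sigma_ig(s)$ on $I_i^\pm$.

For $s\ge w$, use one fixed density with values in $\{0,1/2,2\}$, chosen so that $\{f_\sigma=2\}$ has mass $\alpha-(w+\int g)/2$. This number lies in $[0,1-w]$. Then $\Omega_\sigma=\{f_\sigma\ge1\}$ is the MV-set. There are $2^{V'}$ such sets, so (i) holds.

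Given $\widetilde\Omega$, let $\widetilde\sigma$ minimize the integral of $g$ over $(\widetilde\Omega\triangle\Omega_{\widetilde\sigma})\cap\{s<w\}$. By (3) and the triangle inequality,

$$\mathcal R(\widetilde\Omega)\ge\frac{\#\{i:\widetilde\sigma_i\ne\sigma_i\}}{2V'}\int_0^wg .$$

Take $\sigma$ uniform. Condition on all the data except the signs of the marks that fall in $I_i^+\cup I_i^-$ with $s_k<w$. The two values of $\sigma_i$ then give laws with squared Hellinger affinity $\prod(1-g(s_k)^2)\ge\exp(-2\sum g(s_k)^2)$, where $k$ runs over those marks. Any test errs with probability at least a quarter of this quantity. By Jensen's inequality and (13),

$$\mathbb P(\widetilde\sigma_i\ne\sigma_i)\ge\frac14e^{-J},\qquad J=\frac{8n}{V'}\int_0^w\frac{g^2}Q .$$

If $J\le1/2$, the proportion of errors has mean at least $1/8$. Hence

$$\mathbb P\Big(\mathcal R(\widetilde\Omega)\ge\frac1{32}\int_0^wg\Big)\ge\begin{cases}1/16&\text{if }J\le1/2,\\ e^{-J}/4&\text{if }V'=1.\end{cases}\tag{14}$$

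Now take $w=\bar\alpha$ and $g=\min(Q,L)/L_0$, where $L_0=\max\{2L,\sqrt{32nv(\bar\alpha)/d}\}$. Then $\int g=v(\bar\alpha)/L_0$ and $J\le d/(4V')$. Choose $V'=V$ if $V\ge d/2$, and $V'=1$ otherwise. In both cases the probability in (14) is at least $\delta$.

If $\bar\alpha<\varepsilon$, then (7) gives $\int g\ge\bar\alpha/6$, and the theorem is proved. From now on assume $\bar\alpha\ge\varepsilon$. Then (7) gives

$$\int_0^wg\ge c\sqrt{d\,v(\bar\alpha)/n}\ge c\,\varepsilon.\tag{15}$$

**A forest.** To obtain $h$, all ranges of lengths must contribute together without increasing the VC dimension. Paths in a tree achieve this. Put $M_i=2^{2^{i+1}}$, $w_0=\bar\alpha$ and $w_i=8\bar\alpha M_i$ for $i\ge1$. Let $I$ be the number of indices $i\ge1$ with $w_i<1$, and set

$$Q_i=Q(w_i),\qquad H=\sum_{i=1}^IQ_i\log M_i .$$

Since $w_{i+1}/w_i=M_i$ for $i\ge1$, and $Q(\bar\alpha)\le L$,

$$\bar\alpha\,h(\bar\alpha)\le\bar\alpha\,Q(\bar\alpha)\log128+\bar\alpha H\le Cv(\bar\alpha)+\bar\alpha H .$$

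Also $\min(\bar\alpha,Vh(\bar\alpha)/n)\le\sqrt{V\bar\alpha h(\bar\alpha)/n}$. In view of (15), it remains to prove, when $I\ge1$, a lower bound $c\bar\alpha g$ with the constant amplitude

$$g=\min\Big\{\frac12,\ \sqrt{\frac{VH}{12800\,n\bar\alpha}}\Big\}.$$

Let $\varsigma=1$ if $\alpha\le1/2$, and $\varsigma=-1$ otherwise. Put

$$q=\frac{\bar\alpha}{1+\varsigma g}\in\Big[\frac{2\bar\alpha}3,2\bar\alpha\Big],\qquad q_i=\frac{q\,Q_i\log M_i}H,\qquad\Delta_i=w_i-w_{i-1}\ge4\bar\alpha M_i .$$

Take $V$ rooted trees of depth $I$, each with $M_i$ vertices at depth $i$ and with constant branching at each depth. To every vertex of depth $i\geq 1$, attach a cell $(w_{i-1},w_i]\times Y\times[0,1)$ of volume $q_i/V$. At each depth, the intervals $Y$ can be taken disjoint in $[0,1/2)$, because $M_iq_i/\Delta_i\le1/2$.

Choose one path from the root to a leaf in each tree, and let $B$ be the union of the cells on these paths. Then $\lambda(B)=q$. Two points in cells of the same tree cannot be shattered by such sets: either one vertex lies on every path through the other, or no path contains both. So the sets $B$ form a class of VC dimension at most $V$.

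Call $(w_{i-1},w_i]$ the $i$-th *layer*. Define $U\subset E$ by $z<1-\varsigma gq_i/\Delta_i$ when $s$ is in layer $i$, and by $z<1$ for the other $s$. Then $f_B=\mathbb I_U+\varsigma g\,\mathbb I_B$ integrates to one in $z$, and $\mu(B)=\bar\alpha$. The MV-set is $B$ if $\varsigma=1$ and $U\setminus B$ otherwise. By (3) with $f_\alpha=1+\varsigma g/2$,

$$\mathcal R(\widetilde\Omega)\ge\tfrac25\,g\,\lambda(\widetilde B\triangle B),$$

where $\widetilde B$ is $\widetilde\Omega$ or $U\setminus\widetilde\Omega$, respectively. Choose the paths independently and uniformly. It suffices to show that $\lambda(\widetilde B\triangle B)\ge q/4$ with probability at least $1/16$.

**Poissonization.** Consider the experiment that provides, for each layer $i$, an independent Poisson number of its marks, with mean $\Lambda_i=800n\Delta_i/Q_i$. Since $Q_i\le L\le n\bar\alpha$, we have $\Lambda_i\ge3200M_i$.

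By (13), $N_n\le400n/\bar\ell$ with probability at least $0.99$. Among the first $\lfloor400n/\bar\ell\rfloor$ blocks, the number in layer $i$ is binomial with mean at most $\Lambda_i/2$. By Chebyshev's inequality, it exceeds the Poisson number with probability at most $6/\Lambda_i$.

Only the marks in the layers have a law that depends on $B$. So the trajectory can be simulated from the Poisson experiment, except on an event of probability $1/50$. Since $1/12-1/50>1/16$, it suffices to obtain probability $1/12$ in that experiment.

There, the cell counts are sufficient and, given $B$, independent. A cell of depth $i$ has a Poisson count with mean $m_i=800nq_i/(VQ_i)$, multiplied by $1+\varsigma g$ if the cell lies in $B$. The choice of $g$ ensures that $g^2m_i\le\frac18\log M_i$.

**The paths cannot be located.** We use a second moment argument of the kind used for path detection in [2]. Fix one tree. Let $\mathbb P_0$ give all its counts the means $m_i$, and let $\mathcal L_\omega$ be the likelihood ratio of the path $\omega$. If $\omega$ and $\omega'$ agree exactly up to depth $k\ge1$, then

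$$\mathbb E_0\mathcal L_\omega\mathcal L_{\omega'}=\exp\Big(g^2\sum_{i\le k}m_i\Big)\le M_k^{1/4}.$$

For a vertex $x$ of depth $i$, let $\mathcal L_x$ be the average of $\mathcal L_\omega$ over the paths through $x$. Two independent such paths agree to depth $k$ with probability $M_i/M_k$. Hence

$$\mathbb E_0\mathcal L_x^2\le\sum_{k\ge i}M_iM_k^{-3/4}\le2M_i^{1/4}.$$

Let $\mathcal L$ be the average over all paths. The posterior probability that $x$ lies on the path is $\pi_x=\mathcal L_x/(M_i\mathcal L)$. Summing over the vertices of depth $i$, we have $\sum_x\pi_x=1$, and Cauchy–Schwarz gives

$$\mathbb E\sum_x\pi_x^2=\frac1{M_i}\mathbb E_0\sum_x\pi_x\mathcal L_x\le\frac1{M_i}\Big(\sum_x\mathbb E_0\mathcal L_x^2\Big)^{1/2}\le\big(2M_i^{-3/4}\big)^{1/2}\le\frac12 .$$

Each point in the cell of $x$ is misclassified with posterior probability at least $\pi_x-\pi_x^2$. Summing over depths and trees gives $\mathbb E\lambda(\widetilde B\triangle B)\ge q/2$ for every estimator.

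Replace $\widetilde B$ by the empty set whenever its volume exceeds $2q$. This does not increase the loss, and it bounds the loss by $3q$. The loss is therefore at least $q/4$ with probability at least $1/12$. □

The same chains show that the bounds under moment conditions are sharp.

**Corollary 1.** *Let $T^{p-1}\ge2$ and $\delta\le1/16$. The following hold over the chains satisfying Assumption 2.*

*(a) If $\bar\alpha\ge u^{1-1/p}$, statements (i)–(iii) of Theorem 5 hold with the lower bound $c_p\Gamma(\bar\alpha)$.*

*(b) If $p>2$, $K\ge2^\gamma$ and $TV\le n$, every estimator has risk at least $c_{p,\gamma,\alpha}(TV/n)^\kappa$, with probability at least $1/16$, for some chain satisfying the assumptions of Theorem 4.*

*(c) Let $\rho_n\le1/2$ and $q\in(0,1)$. There are a chain and sets $\Omega_1,\Omega_2$, with $\mu(\Omega_1)\le u^{1-1/p}$ and $\mu(\Omega_2)\le q$, such that with probability at least $\delta$,*

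$$\widehat\mu_n(\Omega_1)-\mu(\Omega_1)\ge c\rho_n,\qquad\mu(\Omega_2)-\widehat\mu_n(\Omega_2)\ge cq\rho_n-1/n .$$

*Proof.* Write $r=p-1$. Let $Q$ equal an integer $Q_0\geq 1$ on $(0,w)$ and $1$ on $[w,1)$, with $w\le1/2$. Then (13) holds, and Assumption 2 holds as soon as $wQ_0^r\le T^r/2$. In (a) and (b), take $Q_0=\lfloor T(2w)^{-1/r}\rfloor$.

(a) Let $w=\bar\alpha$ if $p>2$, and $w=u^{1-1/p}$ otherwise. Then $dQ_0/n\le w$, so the critical $L$ is $Q_0$ and $\varepsilon\le1/2$. Theorem 5 applies, and

$$\min\{\bar\alpha,\Psi(\bar\alpha)\}\ge\sqrt{dwQ_0/n}\ge c_p\Gamma(\bar\alpha).$$

(b) Use the hypercube with $V'=V$, the constant amplitude $g=c_p(TV/n)^{r/(2r+\gamma p)}$, and $w=\bar\alpha g^\gamma$. Condition (12) holds with $f_\alpha=1$. For small $c_p$ we have $J\le C_p\,n\,g^{2+\gamma p/r}/(TV)\le1/2$. So (14) gives risk at least $\bar\alpha g^{1+\gamma}/32$.

(c) Take $Q_0=\lfloor16^{-1/p}n\rho_n\rfloor\in[1,n/2]$, $w=8\delta Q_0/n$, and marks uniform on $[0,1)$. Then $wQ_0^r\le T^r/2$ and $w\le u^{1-1/p}$. Let $\Omega_1=\{s<w\}$ and $\Omega_2=\{s\ge w,\ z<q\}$.

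Each block falls in $\Omega_1$ with probability at least $8\delta/n$. So, with probability at least $1-e^{-4\delta}\ge2\delta$, one of the first $\lceil n/2\rceil$ blocks does, and the first such block ends by time $n$. On this event, $\widehat\mu_n(\Omega_1)-w\ge Q_0/(2n)$.

Given the $s_k$, the count $n\widehat\mu_n(\Omega_2)$ is then binomial with mean at most $q(n-Q_0)$. It is at most its mean plus one with probability at least $1/2$. Since $\mu(\Omega_2)=q(1-w)$ and $Q_0\ge n\rho_n/32$, the claim follows. □

Finally, for a chain without an atom, Assumption 2 can be checked on the return time $\tau_S$ to the set in (2). Any $m$ is allowed.

**Assumption 3.** *For some $p>1$, we have $M^p:=\sup_{x\in S}\mathbb E_x\tau_S^p<\infty$ and $\mathbb E_\nu\tau_S^{p-1}<\infty$.*

**Proposition 1.** *Under Assumption 3, the blocks of the split chain satisfy Assumption 2 with a finite $T$. Theorems 1–4 therefore apply to the chain.*

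*Proof.* After an attempt, the next one occurs no later than the $m$-th return to $S$. The gap thus has conditional $L_p$ norm at most $mM$. The first $k$ attempts all fail with probability $(1-\beta)^k$. By Minkowski's inequality, the time from an attempt to the start of the next block has $L_p$ norm at most $mM\sum_{k\ge0}(1-\beta)^{k/p}$.

By (2), the time needed to reach $S$ from $\Phi$ has $p$-th moment at most $(mM)^p/\beta$. Hence $\mathbb E\ell_1^p<\infty$. In the same way, $\mathbb E_\nu\tau_0^{p-1}<\infty$. □

## Conclusion

The cost of Markovian dependence for a VC class is described, at each mass, by two functionals of the cycle-length distribution. The first, $v$, is a variance term, analogous to the squared norm that [12] assigns to an indicator. The second, $h$, replaces the factor $\log(1/q)$ of the independent case. By Theorems 3 and 5, at fixed confidence and for chains started at a regeneration, MV-ERM is minimax optimal for each cycle-length distribution whenever $\Psi(\bar\alpha)$ is small compared with $\bar\alpha$. Outside that range, no estimator has a risk that is small compared with $\bar\alpha$.

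Three limitations remain. The constants have not been computed. The tolerance requires an upper bound on the cycle profile. The term $\rho_n$ is shown to be necessary for the empirical measure, but not for every estimator.
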